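# A Direct Count of Pareto Singular Values

Claude

*Autonomous unpublished manuscript*

The Pareto singular values of a real matrix $A$ of size $m\times n$ are the critical values of the problem of minimizing $\langle u,Av\rangle$ over nonnegative unit vectors $u$ and $v$. Seeger and Sossa showed that the largest possible number of such values is $(2^m-1)(2^n-1)$. We give a short proof of their theorem, for all $m,n\ge 1$, directly from the definition. The upper bound follows from one symmetric formula. It is attained by the matrix whose entries, read column by column, are $1,2,4,\dots,2^{mn-1}$. The proof uses neither Perron's theorem nor any other result on eigenvalues or classical singular values.

*Keywords:* Pareto singular value, complementarity problem, nonnegative orthant, rank-one matrix.

*2010 Mathematics Subject Classification:* 15A18, 90C33.

## 1. Introduction

Write $\mathbb M_{m,n}$ for the space of real $m\times n$ matrices and $\mathbb S_d$ for the unit sphere of $\mathbb R^d$. The classical singular value problem for $A\in\mathbb M_{m,n}$ asks for unit vectors $u,v$ and a real number $\sigma$ such that the residuals $Av-\sigma u$ and $A^\top u-\sigma v$ vanish. It has at most $2\min\{m,n\}$ solutions $\sigma$, negative ones included. Sign constraints on $u$ and $v$ can make the number of critical values exponentially large.

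### 1.1. The problem with nonnegativity constraints

When $\langle u,Av\rangle$ is minimized over nonnegative unit vectors, the first-order conditions read

$$
\begin{cases}
0\le u\perp (Av-\sigma u)\ge 0,\\
0\le v\perp (A^\top u-\sigma v)\ge 0.
\end{cases}
\tag{1}
$$

Inequalities between vectors are componentwise, and $\perp$ denotes orthogonality.

**Definition 1.1.** A *Pareto singular triplet* of $A$ is a solution $(u,v,\sigma)\in\mathbb S_m\times\mathbb S_n\times\mathbb R$ of (1). Its third component is a *Pareto singular value* of $A$. The set of these values is denoted by $\mathrm{PSV}(A)$.

This notion is due to Seeger and Sossa [5], who determined the extremal quantity

$$
\mathfrak s(m,n)=\max_{A\in\mathbb M_{m,n}}\operatorname{card}[\mathrm{PSV}(A)].
$$

Their result [5, Theorem 3.5] is restated below as Theorem 2.1. The purpose of this note is to prove it more simply.

### 1.2. Link to earlier work

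The proof in [5] rests on four preliminary results:

- a characterization of $\mathrm{PSV}(A)$ by submatrices and slackness inequalities (Theorem 3.2);
- a uniqueness statement derived from the Jordan–Wielandt matrix (Proposition 2.6);
- a lemma on positive singular vectors, which relies on Perron's theorem (Lemma 3.1);
- a description of $\mathrm{PSV}(A)$, for positive $A$, by the spectral norms of all submatrices (Proposition 3.3).

It concludes with a matrix $ab^\top$, where $a$ and $b$ are positive vectors whose subvectors have pairwise distinct products of norms. The existence of such vectors is left to the reader.

We keep two ideas from [5]: counting pairs of supports, and looking for an extremal matrix of rank one. None of the four preliminary results is needed. For the upper bound, we test two solutions of (1) against each other. This adapts the familiar computation behind the orthogonality of eigenvectors of a symmetric matrix, a fact that also underlies [5, Proposition 2.6]. Applied to (1) itself, the computation requires no passage to submatrices or block matrices. For the lower bound, we write down the solutions for one explicit matrix and tell their values apart by base-four digits. No theory of positive matrices is involved.

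Both halves have antecedents in the theory of Pareto eigenvalues of square matrices. The classification by supports goes back to Seeger [4, Theorem 4.1]. For the symmetric case, where each support gives at most one value, see Queiroz, Júdice and Humes [3]. Matrices built from geometric progressions were used to produce large Pareto spectra by Pinto da Costa and Seeger [2] and by Seeger and Vicente-Pérez [8].

The only earlier proof of Theorem 2.1 that we know is the one in [5]. The recent paper of Barbarino, Gillis and Sossa [1] quotes the lower bound without reproving it. We have not been able to consult the companion papers [6, 7].

## 2. The number of Pareto singular values

The *support* of a vector is the set of indices of its nonzero components. Two nonnegative vectors are orthogonal exactly when their supports are disjoint. Let $\mathcal J(m,n)$ be the set of pairs $(I,J)$ of nonempty sets $I\subseteq\{1,\dots,m\}$ and $J\subseteq\{1,\dots,n\}$. It has $(2^m-1)(2^n-1)$ elements.

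**Theorem 2.1** (Seeger and Sossa). *For all $m,n\ge1$,*

$$
\mathfrak s(m,n)=(2^m-1)(2^n-1).
$$

**Proof.** *Upper bound.* Let $A\in\mathbb M_{m,n}$. For each Pareto singular triplet $(u,v,\sigma)$, the supports of $u$ and $v$ form a pair $(I,J)\in\mathcal J(m,n)$. It suffices to show that this pair determines $\sigma$.

Let $(u',v',\sigma')$ be a second triplet with the same pair of supports. By (1), the vector $Av-\sigma u$ vanishes on $I$, so it is orthogonal to $u'$. Likewise, $A^\top u-\sigma v$ is orthogonal to $v'$. Adding these two relations gives

$$
\sigma=\frac{\langle u',Av\rangle+\langle u,Av'\rangle}{\langle u,u'\rangle+\langle v,v'\rangle}\,.
\tag{2}
$$

The denominator is positive, since each of its terms is the inner product of two nonnegative vectors with the same nonempty support. The right-hand side of (2) is unchanged when the two triplets are exchanged. Hence $\sigma=\sigma'$.

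*Lower bound.* Take $A=ab^\top$ with $a_i=2^{i-1}$ for $1\le i\le m$ and $b_j=2^{m(j-1)}$ for $1\le j\le n$. Given $(I,J)\in\mathcal J(m,n)$, let $x$ agree with $a$ on $I$ and vanish elsewhere, and let $y$ agree with $b$ on $J$ and vanish elsewhere. Put

$$
u=\frac{x}{\|x\|},\qquad v=\frac{y}{\|y\|},\qquad \sigma=\|x\|\,\|y\|.
$$

Since $\langle b,v\rangle=\|y\|$ and $\langle a,u\rangle=\|x\|$, we have

$$
Av-\sigma u=\|y\|\,(a-x),\qquad A^\top u-\sigma v=\|x\|\,(b-y).
$$

These vectors are nonnegative and vanish on $I$ and $J$, respectively. Thus (1) holds and $\sigma\in\mathrm{PSV}(A)$. Moreover,

$$
\sigma^2=\sum_{(i,j)\in I\times J}4^{\,(i-1)+m(j-1)}.
\tag{3}
$$

The $mn$ exponents $(i-1)+m(j-1)$, with $1\le i\le m$ and $1\le j\le n$, are distinct. So the base-four expansion of $\sigma^2$ determines the nonempty set $I\times J$, and with it the pair $(I,J)$. Different pairs in $\mathcal J(m,n)$ therefore give different Pareto singular values. $\square$

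## 3. Application: a test matrix of any size

The matrix used for the lower bound is positive, has rank one, and has integer entries. By the upper bound, the positive square roots of the integers (3) are all of its Pareto singular values. It thus provides, for every $m$ and $n$, an extremal instance of (1) whose set of values is known exactly.

**Example 3.1.** For $m=n=2$, the matrix is

$$
A=\begin{bmatrix}1&4\\2&8\end{bmatrix}.
$$

Table 1 lists the squares of its nine Pareto singular values. Read from right to left, the base-four digits record which of the entries $1,2,4,8$ have their position in $I\times J$.

| | $J=\{1\}$ | $J=\{2\}$ | $J=\{1,2\}$ |
|---|---|---|---|
| $I=\{1\}$ | $1=(0001)_4$ | $16=(0100)_4$ | $17=(0101)_4$ |
| $I=\{2\}$ | $4=(0010)_4$ | $64=(1000)_4$ | $68=(1010)_4$ |
| $I=\{1,2\}$ | $5=(0011)_4$ | $80=(1100)_4$ | $85=(1111)_4$ |

Table 1: The value of $\sigma^2$ for each pair of supports.

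## References

[1] G. Barbarino, N. Gillis, D. Sossa: *Computing the least cone-constrained singular value of matrices*, J. Optim. Theory Appl. 210 (2026), art. no. 4; arXiv:2504.04069.

[2] A. Pinto da Costa, A. Seeger: *Cone-constrained eigenvalue problems: Theory and algorithms*, Comput. Optim. Appl. 45 (2010) 25–57.

[3] M. Queiroz, J. Júdice, C. Humes Jr.: *The symmetric eigenvalue complementarity problem*, Math. Comp. 73 (2004) 1849–1863.

[4] A. Seeger: *Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions*, Linear Algebra Appl. 292 (1999) 1–14.

[5] A. Seeger, D. Sossa: *Cone-constrained singular value problems*, J. Convex Analysis 30 (2023) 1285–1306.

[6] A. Seeger, D. Sossa: *Singular value analysis of linear maps under conic constraints*, Set-Valued Var. Analysis 31 (2023).

[7] A. Seeger, D. Sossa: *Singular value problems under nonnegativity constraints*, Positivity 27 (2023).

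[8] A. Seeger, J. Vicente-Pérez: *On cardinality of Pareto spectra*, Electron. J. Linear Algebra 22 (2011) 758–766.
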